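# Every Variable Counts: An Exact Hierarchy of First-Order Cuts over One Coinductive Logic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komendantskaya, Rozplokhas and Basold proved that cut is not eliminable in **CLJ**, a coinductive sequent calculus for Horn clause theories. This leaves open whether cut formulae with few variables suffice. We give one logic program of six clauses and, for every $n\ge1$, a ground goal that is provable with a single cut on an atom under $n$ universal quantifiers, but not with any number of cuts that each use fewer than $n$ quantified variables. The lower bound concerns quantifiers over individuals. It allows arbitrary connectives, reuse of variables, parameters and guarded fixpoint terms. In the same setting, we obtain a fixed program for which the number of variables needed has no total computable bound, and for which it is undecidable whether a given one-cut proof can be replaced by a cut-free one. For quantifiers of arbitrary simple types, we deduce from a theorem of Parys that no finite set of quantified variables suffices for all one-clause programs.

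## 1 Introduction

The cut rule lets a proof pass through a lemma that need not resemble its goal. When cut can be eliminated, a theorem prover never has to invent such lemmas. When it cannot, the next best outcome is a *cut restriction* theorem, which confines lemmas to a class small enough to explore.

Cut elimination fails in several calculi for circular reasoning. Kimura et al. (2020) showed this for cyclic separation logic, and Oda et al. (2025) for cyclic first-order logic with inductive definitions. Saotome et al. (2020) also refuted a restriction, for symbolic heaps, to formulae that can arise in cut-free proof search. Our starting point is the theorem of Komendantskaya et al. (2020) on the coinductive calculus **CLJ**: from the clause
$$\forall x.\ p(f(x))\to p(x),$$
the goal $p(a)$ is provable by a cut on $\forall x.\,p(x)$, and is not provable without cut. They respond with *theory exploration*, a heuristic search for lemmas that builds on Gupta et al. (2007) and Fu et al. (2016).

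The lemma in that example has one variable. One might hope that a few variables always suffice, at least once the program is fixed. We show that they do not. Call the number of distinct quantified variables in a formula its *width*. The *cut width* of a goal is the least $k$ such that the goal has a proof whose cuts all have width at most $k$. Until Section 5, quantifiers range over individuals. Our results are as follows.

**An Exact Hierarchy.** There is a program $U$ of six clauses with ground goals $A_1,A_2,\dots$ such that $A_n$ has cut width exactly $n$ (Theorem 3.1). The case $n=1$ already implies that cut is not eliminable. The program repeatedly compares and updates two tapes. For $n=2$ they have the form
$$x_1\,x_2\,x_1\,x_2\qquad\text{and}\qquad x_1\,x_1\,x_2\,x_2,$$
and the obvious lemma quantifies over $x_1$ and $x_2$. The difficulty lies in excluding all other lemmas, because one variable can stand for a whole tape, and a few reused variables can walk along it. We build a model in which these lemmas cannot detect a parity error spread over the tapes, adapting the idea of Cai et al. (1992).

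**Limits of Theory Exploration.** Every partial computable function gives, on its domain, the cut widths of the goals $\mathit{start}(s^i(a))$ of some finite program (Theorem 4.1). We deduce that, for one fixed program, cut width has no total computable bound. For the same program, it is undecidable whether a given one-cut proof can be replaced by a cut-free proof, or by one with cuts of any prescribed width (Theorem 4.2).

**Higher-Order Lemmas.** A variable of function type can replace many individual variables, and it does so for $U$. We therefore treat higher-order quantifiers separately, and let the program vary. For every finite set $X$ of typed variables, some one-clause program has a provable ground goal that cannot be proved with cuts quantifying only over $X$ (Theorem 5.1).

## 2 Background: CLJ, Cut Width and Timed Models

We use the syntax of Komendantskaya et al. (2020). Signatures are first-order, with base type $\iota$. Terms are *guarded terms*: simply typed $\lambda$-terms built from variables, signature symbols and closed guarded fixpoint terms of order at most one, such as $\mathrm{fix}\,g.\,\lambda x.\,\mathrm{scons}(x,g(s\,x))$. Conversion is written $\equiv$.

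Let $M$ be a guarded term of type $\iota$ whose free variables have type $\iota$. Iterated head normalisation unfolds $M$ into a finite or infinite tree $M^\infty$ of symbols and variables (see Basold et al. 2019). Convertible terms have the same unfolding, and $(M[N/x])^\infty=M^\infty[N^\infty/x]$. A term or atom is *ground* if it is built from signature symbols alone.

Formulae are built from atoms by $\wedge,\vee,\to,\forall,\exists$. A *program* is a finite set of Horn clauses $\forall\vec x.\,B_1\wedge\dots\wedge B_r\to B_0$ over ordinary first-order terms.

A sequent of **CLJ** has the form $\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi$. The three contexts hold the theory, the ordinary assumptions and the coinduction hypotheses. The sequent is an axiom if $\varphi\equiv\varphi'$ for some $\varphi'\in\Gamma_T\cup\Gamma_A$. From **LJ** the calculus takes:

- the right rules for $\wedge,\to,\forall,\exists$, where the rule for $\to$ adds its antecedent to $\Gamma_A$;
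- the left rules for $\wedge,\to,\forall$ on $\Gamma_A$, and for $\wedge,\forall$ on $\Gamma_T$;
- weakening, exchange and contraction on $\Gamma_T$ and $\Gamma_A$.

The remaining rules are:
$$\frac{\Gamma_T,\psi+\Gamma_A+\Gamma_C\vdash\varphi\qquad \Gamma_T+\Gamma_A,\Gamma_C+\emptyset\vdash\xi}{\Gamma_T,\xi\to\psi+\Gamma_A+\Gamma_C\vdash\varphi}\ (\to\text{-L-T})$$
$$\frac{\Gamma_T+\Gamma_A+\Gamma_C,\varphi\vdash\varphi}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\ (\text{Co-fix})\qquad
\frac{\Gamma_T+\Gamma_A+\Gamma_C\vdash\psi\qquad\Gamma_T+\Gamma_A,\psi+\Gamma_C\vdash\varphi}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\ (\text{Cut})$$

The original calculus admits only hereditary Harrop goal formulae in $\Gamma_A$ and $\Gamma_C$. The proofs we construct respect this. Our lower bounds do not need it, and they also allow the omitted **LJ** rules for $\vee$ and $\exists$, acting on $\Gamma_A$ and the succedent.

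We abbreviate $P+\emptyset+\emptyset\vdash\varphi$ to $P\vdash\varphi$. For an instance $B_1\wedge\dots\wedge B_r\to B_0$ of a clause of $P$, the rule
$$\frac{P+\Gamma_A,\Gamma_C+\emptyset\vdash B_i\quad(1\le i\le r)}{P+\Gamma_A+\Gamma_C\vdash B_0}\ (\text{Res})$$
is derivable without cut: contract and instantiate the clause, then use ($\to$-L-T).

A proof is *first-order* if all free and quantified variables in it have type $\iota$. Its terms may still contain $\lambda$ and $\mathrm{fix}$.

**Definition 2.1 (Width).** Let $X$ be a finite set of typed variables. A formula is an *$X$-formula* if, up to renaming of its free and bound variables, all its quantified variables lie in $X$ and none of its free variables does. Its *width* is the least size of such an $X$. For a ground atom $A$, the *cut width* $\mathrm{cw}(P,A)$ is the least $k$ such that $P\vdash A$ has a first-order proof whose cut formulae all have width at most $k$, if there is such a $k$.

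A variable may be quantified many times, and free variables are not counted. A first-order formula of quantifier depth $k$ has width at most $k$, so our lower bounds also apply to quantifier depth.

**Lemma 2.1.** *Let $A$ be an atom. If all cut formulae in a proof of $P\vdash A$ are $X$-formulae, then (Co-fix) is applied only to $X$-formulae.*

*Proof.* The $X$-formulae include the quantifier-free formulae and are closed under subformulae and substitution for free variables. Consider a formula outside $\Gamma_T$ in a premise of a rule. It is a cut formula, an instance of a clause body, or an instance of a subformula of a formula outside $\Gamma_T$ in the conclusion. By induction from the root, all formulae outside $\Gamma_T$ are $X$-formulae. $\Box$

Our lower bounds use Kripke models in which $\Gamma_C$ is read as "true at all later times". This is the familiar reading of coinduction through the later modality (Nakano 2000; Basold et al. 2019). We allow infinite ascending sequences of times, so (Co-fix) will be sound only for some formulae.

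**Definition 2.2 (Timed Model).** A *timed model* $K=(W,D,\tau)$ consists of a nonempty linear order $W$, an algebra $D$ for the term signature, and a partial map $\tau$ from expressions $q(\vec d\,)$ to $W$, where $q$ is a predicate and $\vec d$ is a tuple in $D$. The algebra has an element $\bot$, and an operation returns $\bot$ whenever one of its arguments is $\bot$.

The value of a term $M$ under an assignment $\rho$ is the value of $M^\infty$ if this tree is finite, and $\bot$ otherwise. Values are invariant under conversion. They are compatible with substitution because $\bot$ is absorbing.

For an atom $B$, put $w\Vdash B[\rho]$ iff $\tau(B[\rho])$ is undefined or less than $w$. Put $w\Vdash(\varphi\to\psi)[\rho]$ iff every $v\ge w$ that forces $\varphi[\rho]$ forces $\psi[\rho]$. The other connectives and the quantifiers are evaluated at $w$, with quantifiers ranging over $D$. Forcing persists upwards, so the set
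$$\mathrm{Fail}(\varphi,\rho)=\{w\mid w\nVdash\varphi[\rho]\}$$
is an initial segment of $W$.

**Definition 2.3 (Tame Formula, Model of a Program).** A formula $\varphi$ is *tame* in $K$ if, for every $\rho$, the set $\mathrm{Fail}(\varphi,\rho)$ is empty or has a greatest element. We call $K$ a *model of $P$* if, whenever the head of a clause of $P$ has a time under an assignment, some body atom has a strictly later time under that assignment.

**Lemma 2.2 (Soundness for Tame Coinduction).** *Let $K$ be a model of $P$, and let $A$ be a ground atom. If a first-order proof of $P\vdash A$ applies (Co-fix) only to tame formulae, then $\tau(A)$ is undefined.*

*Proof.* Every formula in a context $\Gamma_T$ of the proof is an atom or a partly instantiated clause. Define *strong forcing* for these formulae, leaving assignments implicit. On atoms it is forcing, and it commutes with $\forall$. A world $w$ strongly forces $\xi\to B$ if, for all $v\ge w$,
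$$(\forall u>v.\ u\Vdash\xi)\quad\text{implies}\quad v\Vdash B.$$
Strong forcing persists upwards and implies forcing. Every world strongly forces $P$. Indeed, if $v\nVdash B_0$ for a head $B_0$, then $v\le\tau(B_0)<\tau(B_i)$ for some body atom $B_i$, and the body fails at $\tau(B_i)$.

Say that $w$ *satisfies* a context if it strongly forces $\Gamma_T$, it forces $\Gamma_A$, and every $u>w$ forces $\Gamma_C$. This property also persists upwards. We show by induction on the proof that, under any assignment, a world satisfying the context forces the succedent. Axioms, cut and the rules taken from **LJ** are checked as in ordinary Kripke semantics. Two cases remain.

($\to$-L-T). Let $w$ satisfy the context of the conclusion. Every $u>w$ satisfies $\Gamma_T+\Gamma_A,\Gamma_C+\emptyset$, and so forces $\xi$ by the second premise. Hence $w$ forces the atom $\psi$, and the first premise gives $w\Vdash\varphi$.

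(Co-fix). Suppose that $w$ satisfies the context of the conclusion and $w\nVdash\varphi$. By tameness, there is a greatest $v\ge w$ with $v\nVdash\varphi$. Then $v$ satisfies the context of the premise, so $v\Vdash\varphi$, a contradiction.

Thus every world forces $A$, which means that $\tau(A)$ is undefined. $\Box$

**Example 2.1.** For the clause $\forall x.\,p(f(x))\to p(x)$, take $W=\mathbb N$ and $D=\mathbb N\cup\{\bot\}$. Let $a$ be zero, $f$ the successor, and $\tau(p(i))=i$. Quantifier-free formulae have finite failure sets, so they are tame. By the two lemmas, $p(a)$ has no first-order proof with only quantifier-free cuts. The formula $\forall x.\,p(x)$ fails everywhere and is not tame.

## 3 The Program $U$; Proof of the Cut Hierarchy

The program $U$ runs a script on two tapes, and restarts the script whenever it ends. A script is a word in the unary symbols $R_1,L_1,R_2,L_2,C$, applied to a constant $\varepsilon$. Tape $\nu\in\{1,2\}$ is stored in two stacks $u_\nu,v_\nu$, with the scanned cell on top of $v_\nu$. We write $x\cdot v$ for pushing $x$ onto $v$. The clauses, universally closed, are:
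$$\begin{aligned}
\kappa_{R_1}&:& p(y,z,x\cdot u_1,v_1,u_2,v_2)&\to p(R_1y,z,u_1,x\cdot v_1,u_2,v_2)\\
\kappa_{L_1}&:& p(y,z,u_1,x\cdot v_1,u_2,v_2)&\to p(L_1y,z,x\cdot u_1,v_1,u_2,v_2)\\
\kappa_{R_2}&:& p(y,z,u_1,v_1,x\cdot u_2,v_2)&\to p(R_2y,z,u_1,v_1,u_2,x\cdot v_2)\\
\kappa_{L_2}&:& p(y,z,u_1,v_1,u_2,x\cdot v_2)&\to p(L_2y,z,u_1,v_1,x\cdot u_2,v_2)\\
\kappa_{C}&:& p(y,z,u_1,f(x)\cdot v_1,u_2,f(x)\cdot v_2)&\to p(Cy,z,u_1,x\cdot v_1,u_2,x\cdot v_2)\\
\kappa_{\varepsilon}&:& p(z,z,u_1,v_1,u_2,v_2)&\to p(\varepsilon,z,u_1,v_1,u_2,v_2)
\end{aligned}$$
Read from head to body, the first four clauses move along the tapes. The fifth checks that the two scanned entries are equal and applies $f$ to both.

The goals also use a constant $a$, a unary symbol $s$, and four *end markers* $\lhd_1,\rhd_1,\lhd_2,\rhd_2$. Fix $n\ge1$, and let $E=\{1,\dots,n\}^2$. The *cell* $(i,j)\in E$ lies in row $i$ and column $j$. Tape 1 lists the cells row by row, and tape 2 lists them column by column.

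Let $o_\nu(e)$ be the number of cells before $e$ on tape $\nu$. The script $Z_0$ is the concatenation, over all cells $e$ in a fixed order, of the words
$$R_1^{o_1(e)}\,R_2^{o_2(e)}\,C\,L_1^{o_1(e)}\,L_2^{o_2(e)}.$$
Let $m$ be its length, and let $Z_k$ be the script with its first $k$ instructions removed, so that $Z_m=\varepsilon$.

Place the variable $x_j$ in every cell of column $j$. This gives the stacks
$$V_1=(x_1\cdots x_n)^n\cdot\rhd_1,\qquad V_2=x_1^{\,n}\cdots x_n^{\,n}\cdot\rhd_2,$$
where exponents denote repetition. Define
$$Q_n(x_1,\dots,x_n)=p(Z_0,Z_0,\lhd_1,V_1,\lhd_2,V_2),\qquad A_n=Q_n(a,s(a),\dots,s^{n-1}(a)).$$

**Theorem 3.1 (Exact Cut Hierarchy).** *For every $n\ge1$ we have $\mathrm{cw}(U,A_n)=n$. More precisely, $U\vdash A_n$ has a first-order proof whose only cut is on $\forall x_1\dots x_n.\,Q_n(\vec x)$, and every first-order proof of it has a cut of width at least $n$. The latter remains true over any extension of the signature.*

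*Proof.* Let $\psi=\forall\vec x.\,Q_n(\vec x)$. To prove $U\vdash\psi$, apply (Co-fix), remove the quantifiers, and apply (Res) $m+1$ times. The script visits each cell once, finds the same variable on both tapes, applies $f$, and returns to the left ends. We arrive at
$$U+\psi+\emptyset\vdash Q_n(f(x_1),\dots,f(x_n)),$$
which follows by instantiating $\psi$. Since $A_n$ is also an instance of $\psi$, one cut gives $U\vdash A_n$.

For the lower bound, Lemmas 2.1 and 2.2 reduce our task to finding a timed model such that:

1. it is a model of $U$;
2. the atom $A_n$ has a time;
3. every first-order formula of width less than $n$ is tame.

The rest of this section constructs the model and checks these conditions.

**Levels.** We use two linear orders of *levels*,
$$T_0=\omega+\omega^*\quad\subseteq\quad T_1=\omega+(\mathbb Q\times\mathbb Z)+\omega^*,$$
where $\omega^*$ is $\omega$ reversed and $\mathbb Q\times\mathbb Z$ is ordered lexicographically. Both have a first level $0$ and a last level $\infty$. Each $t\ne\infty$ has a successor $t+1$.

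The *colour* $\chi(t)\in\mathbb F_2$ is $0$ on $\omega$ and $1$ on $\omega^*$. On $\mathbb Q\times\mathbb Z$, put $\chi(q,l)=0$ iff $q<\sqrt2$. Adjacent levels have the same colour.

We define a model $K(T)$ for each $T\in\{T_0,T_1\}$. The required model is $K(T_0)$, and $K(T_1)$ serves to analyse it.

**The Algebra.** For an end marker $\beta$, let $e^\beta_1,\dots,e^\beta_{n^2}$ list the cells of its tape, starting from the left for $\lhd_\nu$ and from the right for $\rhd_\nu$. The algebra $D(T)$ has the following elements:

- $\bot$ and the scripts $Z_0,\dots,Z_m$.
- *Tokens* $(j,t,b)$, where $1\le j\le n$, $t\in T$ and $b\in\mathbb F_2^n$. We require $b=0$ if $t=\infty$.
- *Stacks* $(\beta;t_1,\dots,t_h;c)$, where $\beta$ is an end marker, $0\le h\le n^2$, $c\in\mathbb F_2$, and any two of the levels $t_l$ are equal or adjacent. We require $c=0$ if all $t_l$ equal $\infty$, and in particular if $h=0$.

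Such a stack *covers* the cells $e^\beta_1,\dots,e^\beta_h$ and gives them the levels $t_1,\dots,t_h$. If $h>0$, its *top cell* is $e^\beta_h$.

We interpret $\varepsilon$ as $Z_m$, each end marker as its empty stack, and $a$ as $(1,0,0)$. If $Z_k$ begins with the instruction $I$, then $I(Z_{k+1})=Z_k$. Further,
$$s(j,0,0)=(j+1,0,0)\quad(j<n),\qquad f(j,t,b)=(j,t+1,b')\quad(t\neq\infty),$$
where $b'=0$ if $t+1=\infty$, and $b'=b$ otherwise. Finally,
$$(j,t,b)\cdot(\beta;t_1,\dots,t_h;c)=(\beta;t_1,\dots,t_h,t;\,c+b_i),$$
provided that $h<n^2$, $e^\beta_{h+1}=(i,j)$, and $t$ is equal or adjacent to each $t_l$. In all other cases, and for all other symbols, the result is $\bot$.

Thus a token carries one bit for each cell of its column, and a stack remembers only the sum of the bits pushed onto it.

**The Times.** Let $W(T)=(T\setminus\{\infty\})\times\{0,\dots,m\}$, ordered lexicographically. A *configuration at time $(t,k)$* is a tuple $(Z_k,Z_0,d_1,d_2,d_3,d_4)$ such that:

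- $d_1,\dots,d_4$ are stacks with the markers $\lhd_1,\rhd_1,\lhd_2,\rhd_2$;
- their heights are those reached from $Q_n$ after $k$ instructions, so the two stacks of each tape cover every cell exactly once;
- a cell has level $t+1$ if its instruction $C$ is among the first $k$ instructions, and level $t$ otherwise.

A configuration determines its time. Its *parity* is the sum of the bits of its four stacks, and it is *live* if its parity is $\chi(t)$. If $\vec d$ is a live configuration, let $\tau(p(\vec d\,))$ be its time. Leave $\tau$ undefined elsewhere.

**Lemma 3.1 (Conditions 1 and 2).** *$K(T)$ is a model of $U$, and $\tau(A_n)=(0,0)$.*

*Proof.* The arguments of $A_n$ evaluate to a configuration at time $(0,0)$ of parity $0=\chi(0)$.

Suppose that the head of a clause evaluates to a live configuration at time $(t,k)$. For each of the first five clauses, $Z_k$ must begin with the corresponding instruction, and $y=Z_{k+1}$.

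In the four movement clauses, $x$ is a token that passes between the two stacks of one tape. It occupies the same cell $(i,j)$ before and after, and contributes the same bit $b_i$. So the body is live at time $(t,k+1)$.

In $\kappa_C$, both right stacks have the same top cell $(i,j)$, and $x=(j,t,b)$ for some $b$. Since $t\ne\infty$, the element $f(x)=(j,t+1,b')$ is a token. The token $x$ contributes $b_i+b_i=0$ to the parity of the head, and $f(x)$ contributes $b'_i+b'_i=0$ to that of the body. Again the body is live at time $(t,k+1)$.

In $\kappa_\varepsilon$ we have $k=m$, and every cell has level $t+1$. If $t+1=\infty$, all four bits would be $0$, although $\chi(t)=1$. So $t+1\ne\infty$. As $\chi(t+1)=\chi(t)$, the body is live at time $(t+1,0)$. $\Box$

**Twists.** For condition 3, we show that formulae of small width cannot locate the change of colour in $K(T_1)$. Let $\sigma$ be the order automorphism of $T_1$ that fixes $T_0$ pointwise and sends $(q,l)$ to $(q+1,l)$. It acts on times by $\sigma(t,k)=(\sigma t,k)$.

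Call $t$ *critical* if $\chi(\sigma t)\neq\chi(t)$. The critical levels are the $(q,l)$ with $\sqrt2-1<q<\sqrt2$. Adjacent levels are both critical or both non-critical, so we can speak of critical tokens and critical nonempty stacks.

**Definition 3.1 (Twist).** A *twist* is a pair $H=(H_1,H_2)$ of functions $E\to\mathbb F_2$ that differ at exactly one cell, the *defect*. The map $\pi_H\colon D(T_1)\to D(T_1)$ applies $\sigma$ to all levels, and changes the bits of critical elements as follows:

- for a token $(j,t,b)$, it adds $H_1(i,j)$ to $b_i$, for each $i$;
- for a stack of tape $\nu$, it adds to $c$ the sum of $H_\nu$ over the covered cells.

A token $(j,t,b)$ *blocks* column $j$. A nonempty stack of tape 1 blocks the row of its top cell, and a nonempty stack of tape 2 blocks the column of its top cell. Other elements block nothing. A twist *avoids* a tuple $\vec d$ if no member of $\vec d$ blocks the row or the column of the defect.

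By construction, $\pi_H$ is a bijection that fixes $D(T_0)$ pointwise. The elements $d$ and $\pi_H(d)$ block the same row or column.

**Lemma 3.2.** *Let $H$ be a twist. Let $D_H$ be $D(T_1)$ without the critical tokens of the column containing the defect.*

1. *$D_H$ is a subalgebra, and $\pi_H$ commutes with all operations on $D_H$.*
2. *A tuple $\vec d$ is live at time $w$ iff $\pi_H\vec d$ is live at time $\sigma w$.*

*Proof.* (1) Only $a$, $s$ and $f$ produce tokens. The first two produce level $0$, and $f$ preserves the column and criticality. Hence $D_H$ is a subalgebra.

Whether an operation returns $\bot$ is unaffected by $\pi_H$. For $s$, this holds because $\pi_H$ fixes all tokens of level $0$. For the other operations it does not depend on bits, and $\sigma$ preserves adjacency and endpoints.

Commutation is now immediate except for pushing a critical token $(j,t,b)\in D_H$ onto a stack of tape $\nu$, at a cell $(i,j)$. The old stack is then critical or empty. The adjustments to the token and the old stack add up to $H_1(i,j)$ plus the sum of $H_\nu$ over the old cells. Column $j$ does not contain the defect, so $H_1(i,j)=H_\nu(i,j)$. The total is therefore the adjustment to the new stack.

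(2) Being a configuration does not depend on bits. So $\vec d$ is a configuration at time $(t,k)$ iff $\pi_H\vec d$ is one at time $(\sigma t,k)$. If $t$ is not critical, neither parity nor colour changes. If $t$ is critical, the colour changes, and the parity changes by $\sum_{e\in E}(H_1(e)+H_2(e))=1$. $\Box$

**Lemma 3.3 (Moving the Defect).** *Let $H$ avoid a tuple $\vec d$ of at most $n-2$ elements, and let $d'$ be any element. Some twist $H'$ avoids $(\vec d,d')$ and satisfies $\pi_{H'}\vec d=\pi_H\vec d$.*

*Proof.* Let $(i,j)$ be the defect of $H$. The tuple $(\vec d,d')$ has at most $n-1$ members, so it leaves some row $i'$ and some column $j'$ unblocked. Writing $[e]$ for the indicator function of a cell, put
$$H'_1=H_1+[i,j]+[i,j'],\qquad H'_2=H_2+[i,j']+[i',j'].$$
Then $H'_1+H'_2=[i',j']$, so $H'$ is a twist that avoids $(\vec d,d')$. We compare the two maps on the members of $\vec d$.

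- A token belongs to a column other than $j$ and $j'$. There $H'_1=H_1$.
- A nonempty stack of tape 1 has its top cell outside row $i$. It covers all of that row or none of it, so $H_1$ and $H'_1$ have the same sum over its cells.
- A nonempty stack of tape 2 has its top cell outside column $j'$. It covers all of that column or none of it, so $H_2$ and $H'_2$ have the same sum over its cells.

Both maps fix all other elements. $\Box$

**Lemma 3.4 (Invariance).** *Let $\varphi$ be a first-order formula of width less than $n$, and let $\rho$ take values in $D(T_0)$. In $K(T_1)$ we have $w\Vdash\varphi[\rho]$ iff $\sigma w\Vdash\varphi[\rho]$.*

*Proof.* Write $\varphi$ as an $X$-formula with $|X|=n-1$, and keep $\rho$ fixed outside $X$. Let $\psi$ be a subformula, and let $\vec d$ give values to its free variables from $X$. We prove by induction on $\psi$ that, for all $w$ and all twists $H$ avoiding $\vec d$,
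$$w\Vdash\psi[\vec d\,]\iff\sigma w\Vdash\psi[\pi_H\vec d\,].$$

If $\psi$ is an atom, then $\vec d$ and the values of $\rho$ lie in $D_H$, and $\pi_H$ fixes the latter. The claim follows from Lemma 3.2. The cases of $\wedge$ and $\vee$ are immediate. The case of $\to$ uses that $\sigma$ is an order automorphism of $W(T_1)$.

Let $\psi$ be $\forall x.\psi'$ or $\exists x.\psi'$. As $x\in X$ is not free in $\psi$, the tuple $\vec d$ has at most $n-2$ members. Given any $d'$, choose $H'$ by Lemma 3.3. This twist also avoids $(\vec d,\pi_{H'}^{-1}d')$. The induction hypothesis gives
$$\begin{aligned}
w\Vdash\psi'[\vec d,d']&\iff\sigma w\Vdash\psi'[\pi_H\vec d,\pi_{H'}d'],\\
w\Vdash\psi'[\vec d,\pi_{H'}^{-1}d']&\iff\sigma w\Vdash\psi'[\pi_H\vec d,d'].
\end{aligned}$$
So every witness or counterexample on one side yields one on the other.

The lemma is the case $\psi=\varphi$, with $\vec d$ empty and $H$ arbitrary. $\Box$

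**Lemma 3.5 (Condition 3).** *Every first-order formula of width less than $n$ is tame in $K(T_0)$.*

*Proof.* The order $W(T_0)$ has type $\omega+\omega^*$. Its only nonempty initial segment without a greatest element is its $\omega$-part. So if $\varphi$ is not tame, there is an assignment $\rho$ in $D(T_0)$ with
$$\mathrm{Fail}(\varphi,\rho)=\{(t,k)\mid\chi(t)=0\}.\tag{$*$}$$
We transfer $(*)$ to $K(T_1)$.

First, $(T_0,<,\chi)$ is an elementary substructure of $(T_1,<,\chi)$. Indeed, quantifier elimination for discrete orders shows that $\omega$ is an elementary substructure of $\omega+(J\times\mathbb Z)$ for every linear order $J$, and dually for $\omega^*$. Ehrenfeucht–Fraïssé strategies for the two colour classes combine into a strategy for their coloured sum (see Rosenstein 1982).

Second, $K(T)$ is definable in $(T,<,\chi)$, uniformly in $T$. Each element and each time consists of a label from a fixed finite set together with at most $n^2$ levels. The domain, the order on times, and the graphs of the operations and of $\tau$ are given by conditions on labels, order, adjacency, endpoints and colours. Each term of $\varphi$ evaluates as a fixed finite term or as $\bot$. Unwinding the definition of forcing therefore expresses $(*)$ by one first-order formula over $(<,\chi)$. Its parameters are the finitely many levels that $\rho$ uses on the free variables of $\varphi$.

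Hence $(*)$ holds in $K(T_1)$ too. For a critical level $t$, the formula $\varphi[\rho]$ then fails at $(t,0)$ and holds at $(\sigma t,0)$. By Lemma 3.4, $\varphi$ has width at least $n$. $\Box$

All three conditions hold, which completes the proof of Theorem 3.1. $\Box$

## 4 Limits of Coinductive Theory Exploration

The cut width of $A_n$ can be read off the goal. We now let a program compute the goal first, which removes any such estimate.

Call a clause *simple* if it has exactly one body atom and all its variables occur in its head. The next lemma shows that a finite computation by simple clauses preserves our lower bound.

**Lemma 4.1.** *Let $n\ge1$ and $P=U\cup P'$, where $P'$ consists of simple clauses whose heads do not use $p$. Let $G_0,\dots,G_{r-1}$ be distinct ground atoms that do not use $p$, and let $G_r=A_n$. Suppose that every instance of a clause of $P'$ with head $G_i$ has body $G_j$ for some $j>i$. Then every first-order proof of $P\vdash G_0$ has a cut of width at least $n$.*

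*Proof.* We extend $K(T_0)=(W,D,\tau)$ to a model $(W',D',\tau')$. The order $W'$ consists of new times $0<\dots<r-1$, followed by $W$.

Let $D'$ be the disjoint union of $D$ and the set of ground terms. Let $h\colon D'\to D$ fix $D$ and evaluate ground terms. A symbol $g$ sends a tuple of ground terms, possibly empty, to the corresponding ground term. It sends any other tuple $\vec d$ to $g^D(h\vec d\,)$. Then $h$ is a surjective homomorphism, and $\bot$ is still absorbing.

Put $\tau'(p(\vec d\,))=\tau(p(h\vec d\,))$, and $\tau'(G_i)=i$ for $i<r$. Leave $\tau'$ undefined elsewhere.

This is a model of $U$ because $h$ is a homomorphism. Suppose that the head of a clause of $P'$ has a time, so that it evaluates to some $G_i$. An operation returns a ground term only on ground terms. Hence all variables of the clause are assigned ground terms, and we have a syntactic instance with head $G_i$. Its body $G_j$ has a later time. So we have a model of $P$.

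For $w\in W$, induction on $\varphi$ shows that $w$ forces $\varphi[\rho]$ in the new model iff it forces $\varphi[h\circ\rho]$ in $K(T_0)$. Here we use that $W$ is upward closed, that $h$ is surjective, and that atoms not using $p$ hold throughout $W$ in both models.

Now let $\varphi$ have width less than $n$. If its failure set meets $W$, that set has a greatest element by Lemma 3.5. Otherwise it is finite. So $\varphi$ is tame. Since $G_0$ has a time, Lemmas 2.1 and 2.2 apply. $\Box$

Write $\bar\imath$ for $s^i(a)$. We need a routine form of Horn clause computability (cf. Tärnlund 1977).

**Lemma 4.2.** *Let $F$ be a partial computable function from $\mathbb N$ to the ground atoms of a finite signature. There is a finite set $P_F$ of simple clauses, whose heads use fresh predicates and have pairwise no common instance, with the following property. Whenever $F(i)$ is defined, resolution with $P_F$ leads from $\mathit{start}(\bar\imath)$ to $F(i)$ through finitely many distinct ground atoms.*

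*Proof.* Take a deterministic Turing machine that reads $i$ in unary, writes $F(i)$ in postfix notation, and halts on the first output symbol. Represent states by binary predicates whose arguments are the two halves of the tape. Represent tape symbols by unary function symbols, with $s$ for the input digit, and end each half with $a$. Case distinction on the scanned symbol and its left neighbour turns the transitions into simple clauses with disjoint heads.

Add $q_{\rm init}(a,y)\to\mathit{start}(y)$ and $\mathit{dec}(y,a)\to q_{\rm halt}(x,y)$. For each function symbol $g$ and predicate $q$ of the given signature, with tape codes $\hat g$ and $\hat q$, add
$$\begin{aligned}
\mathit{dec}(y,\,g(x_1,\dots,x_r)\cdot u)&\to\mathit{dec}(\hat g\,y,\ x_r\cdots x_1\cdot u),\\
q(x_1,\dots,x_r)&\to\mathit{dec}(\hat q\,y,\ x_r\cdots x_1\cdot u),
\end{aligned}$$
where $r$ is the respective arity. These clauses decode the output. No atom repeats, since the run is deterministic and terminates. $\Box$

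Put $A_0=p(\varepsilon,\varepsilon,a,a,a,a)$. It has a cut-free proof from $U$: apply (Co-fix), then (Res) with $\kappa_\varepsilon$, then an axiom.

**Theorem 4.1 (Prescribing Cut Width).** *For every partial computable $g\colon\mathbb N\rightharpoonup\mathbb N$ there is a program $P$ such that $\mathrm{cw}(P,\mathit{start}(\bar\imath))=g(i)$ whenever $g(i)$ is defined. This width is attained by a proof with at most one cut.*

*Proof.* Take $F(i)=A_{g(i)}$ and $P=U\cup P_F$. Repeated use of (Res) reduces $\mathit{start}(\bar\imath)$ to $A_{g(i)}$, which gives the upper bound. If $g(i)\ge1$, the lower bound is Lemma 4.1, applied to the atoms of the run. $\Box$

**Theorem 4.2 (No Effective Cut Restriction).** *There is one program $P^*$ with the following properties.*

1. *No total computable function $b$ satisfies $\mathrm{cw}(P^*,A)\le b(A)$ for all ground atoms $A$ that have a first-order proof with one cut.*
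2. *For each $k\ge0$, no algorithm decides, given a first-order one-cut proof of a ground goal $P^*\vdash A$, whether $\mathrm{cw}(P^*,A)\le k$. Nor does any algorithm decide from this input whether the goal has a cut-free proof.*

*Proof.* Let $\{i\}$ be the $i$-th partial computable function, and put $F(i)=A_{\{i\}(i)+1}$. Put $F'(i)=A_0$ if $\{i\}(i)=0$, and $F'(i)=\mathit{stop}$ if $\{i\}(i)=1$, where $\mathit{stop}$ is an atom with no clauses. Choose disjoint fresh predicates for $P_F$ and $P_{F'}$, with initial predicates $\mathit{start}$ and $\mathit{start}'$. Let $P^*$ consist of $U$, $P_F$, $P_{F'}$ and the clauses
$$\mathit{start}'(y)\to\mathit{either}(y,\vec x),\qquad p(\vec x)\to\mathit{either}(y,\vec x).$$

(1) Given $b$, choose $j$ with $\{j\}(i)=b(\mathit{start}(\bar\imath))$ for all $i$. As in Theorem 4.1, the goal $\mathit{start}(\bar\jmath)$ has a one-cut proof, and its cut width is $b(\mathit{start}(\bar\jmath))+1$.

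(2) Write $A_{k+1}=p(\vec t\,)$, and let $B_i=\mathit{either}(\bar\imath,\vec t\,)$. Resolving $B_i$ to $A_{k+1}$ gives a one-cut proof of $B_i$, computably in $i$.

If $\{i\}(i)=0$, then $B_i$ also resolves to $A_0$, so it has a cut-free proof. If $\{i\}(i)=1$, apply Lemma 4.1 to the list consisting of $B_i$, the run from $\mathit{start}'(\bar\imath)$ to $\mathit{stop}$, and $A_{k+1}$. It gives $\mathrm{cw}(P^*,B_i)=k+1$. In that case $B_i$ has no cut-free proof either, since such a proof becomes first-order when closed terms are substituted for its free variables.

Either algorithm would therefore separate the sets $\{i\mid\{i\}(i)=0\}$ and $\{i\mid\{i\}(i)=1\}$, which are recursively inseparable. $\Box$

## 5 Cuts with Higher-Order Quantifiers

Theorem 3.1 needs its restriction to first-order proofs. The formula
$$\forall g:\iota\to\iota.\ Q_n(g(a),g(s(a)),\dots,g(s^{n-1}(a)))$$
is provable by (Co-fix), using the instance $\lambda y.\,f(g\,y)$, and it yields $A_n$ at $\lambda y.\,y$. We now show that no finite set of typed variables can serve in this way for all programs. Let $P_n$ consist of the single clause
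$$\forall\vec x.\ \bigwedge_{i=1}^n p_n(x_1,\dots,f(x_i),\dots,x_n)\ \to\ p_n(x_1,\dots,x_n).$$
For $n=1$ this is the program of Example 2.1.

We use the following finiteness theorem of Parys (2016). Let $\mathsf{Nat}=(\iota\to\iota)\to\iota\to\iota$ be the type of Church numerals. For closed pure simply typed terms $M,M'\colon\alpha\to\mathsf{Nat}$, write $M\sim_\alpha M'$ if, for every sequence $N_1,N_2,\dots$ of closed pure terms of type $\alpha$, the numbers represented by $MN_1,MN_2,\dots$ are bounded iff those represented by $M'N_1,M'N_2,\dots$ are bounded. *For every type $\alpha$, the relation $\sim_\alpha$ has finitely many classes.*

For a closed guarded term $N$ of type $\iota$, put $|N|=l$ if $N^\infty=f^l(a)$. Otherwise $|N|$ is undefined.

**Lemma 5.1.** *For every finite set $X$ of typed variables there is an $n$ with the following property. For all guarded terms $M_1,\dots,M_n$ of type $\iota$ with free variables in $X$, there are $i<j$ and $\eta\colon\mathbb N\to\mathbb N$ such that*
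$$|M_i\theta|\le\eta(|M_j\theta|)$$
*for every substitution $\theta$ of closed guarded terms for $X$ that makes both sides defined.*

*Proof.* We first remove fixpoint terms. Regard signature symbols and outermost fix-subterms as constants. Each such constant $c$ is closed and has order at most one. Let $c^\circ=\lambda\vec x.\,(c\,\vec x)^\infty$ if this tree has the form $f^l(a)$ or $f^l(x_i)$, and let $c^\circ=\lambda\vec x.\,a$ otherwise. Replacing each $c$ by $c^\circ$ defines a translation $N\mapsto N^\circ$ that commutes with substitution.

If $|N|=l$, then $N^\circ=_\beta f^l(a)$. To see this, $\beta$-normalise $N$ with the constants left inert, and use induction on the resulting applicative term $c\,\vec N$. Its unfolding is $f^l(a)$ only if $(c\,\vec x)^\infty$ is $f^l(a)$, or is $f^{l'}(x_i)$ with $|N_i|=l-l'$. The claim follows in both cases.

Now let $X=\{y_1\colon\alpha_1,\dots,y_k\colon\alpha_k\}$, and put
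$$\alpha=(\iota\to\iota)\to\iota\to(\alpha_1\to\dots\to\alpha_k\to\iota)\to\iota.$$
Treating $f$ and $a$ as variables, define the closed pure terms
$$\widehat M=\lambda z\,f\,a.\ z\,f\,a\,(\lambda\vec y.\,M^\circ),\qquad\widehat\theta=\lambda f\,a\,v.\ v\,(y_1\theta)^\circ\cdots(y_k\theta)^\circ.$$
They have types $\alpha\to\mathsf{Nat}$ and $\alpha$. The term $\widehat M\,\widehat\theta$ represents $|M\theta|$ whenever this number is defined.

Let $n$ exceed the number of classes of $\sim_\alpha$. Then $\widehat M_i\sim_\alpha\widehat M_j$ for some $i<j$. For each $l$, the defined values $|M_i\theta|$ with $|M_j\theta|=l$ are bounded, since otherwise a sequence of terms $\widehat\theta$ would separate $\widehat M_i$ from $\widehat M_j$. Let $\eta(l)$ be a bound. $\Box$

**Theorem 5.1 (No Finite Set of Variables Suffices).** *For every finite set $X$ of typed variables there is an $n$ such that $P_n\vdash p_n(a,\dots,a)$ has a first-order proof with one cut, but has no proof in higher-order **CLJ** whose cut formulae are all $X$-formulae.*

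*Proof.* The formula $\forall\vec x.\,p_n(\vec x)$ is provable by (Co-fix) and one use of (Res). A cut on it proves the goal.

Take $n$ from Lemma 5.1, and suppose there is a proof whose cut formulae are all $X$-formulae. Work over the finite signature of this proof. There are countably many tuples $(M_1,\dots,M_n)$ as in the lemma. Choose a function $\eta$ for each, and choose a nondecreasing $\eta^*$ with $\eta^*(l)\ge l$ that eventually dominates every one of them.

We construct a path $u_0,u_1,\dots$ in $\mathbb N^n$ such that:

1. $u_0=0$, and each step increases one coordinate by one;
2. every coordinate tends to infinity;
3. for all large $t$, we have $u_t(i)>\eta^*(u_t(j))$ whenever $i<j$.

Define points $v_l$ by $v_l(n)=l$ and $v_l(i)=\eta^*(v_l(i+1))+1$. Walk from $0$ to $v_0$ by unit increases in any order. Walk from $v_l$ to $v_{l+1}$ by raising the first coordinate to its new value, then the second, and so on. From $v_0$ onwards, the inequalities $u_t(i)>\eta^*(u_t(i+1))$ are preserved, and they imply condition 3.

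We use a variant of timed models with $W=\mathbb N$, in which a variable ranges over the closed guarded terms of its type. Give $p_n(N_1,\dots,N_n)$ the time $t$ if $(|N_1|,\dots,|N_n|)=u_t$, and give no other atom a time. Forcing respects conversion and substitution, so the proof of Lemma 2.2 applies unchanged to higher-order proofs. By condition 1, we have a model of $P_n$ in which the goal has time $0$.

Take an $X$-formula and substitute closed terms for its free variables. Consider an atom $p_n(M_1,\dots,M_n)$ in it, with the associated $i<j$ and $\eta$. If an instance of this atom has time $t$, then $u_t(i)\le\eta(u_t(j))$. By conditions 2 and 3, this happens for only finitely many $t$.

So all sufficiently late worlds force every instance of every atom of the formula. By induction they force the formula itself, as the language has no falsum. Hence all $X$-formulae are tame. Lemmas 2.1 and 2.2 now say that the goal has no time, a contradiction. $\Box$

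## 6 Conclusions, Related and Future Work

Komendantskaya et al. (2020) separated cut-free **CLJ** from **CLJ** with cut. For first-order proofs, we have refined that separation into a hierarchy that is strict at every level over one program of six clauses. A single cut on a universally closed atom with $n$ variables cannot in general be replaced by narrower cuts, however numerous or deeply nested. Consequently, a first-order theory exploration method that computes a bound on the width of its lemmas before it starts searching must miss some provable goals.

The closest lower bounds we know concern other systems or other measures. Hetzl and Wong (2018) explain how Gödel's second incompleteness theorem forces induction formulae of unbounded quantifier alternation in arithmetic. Our hierarchy is of a different kind, since its lemmas have no alternation at all. Hoenicke et al. (2017) give a strict hierarchy of thread-modular proofs, whose invariants have a prescribed shape. Frenkel et al. (2026) use safety problems whose invariants need quantifier depth $n$, where the specification itself has that depth. In Theorem 3.1 the theory is fixed, the goals are ground, and the shape of competing lemmas is unrestricted.

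Several of our tools are borrowed. The movable parity defect comes from Cai et al. (1992), and Lemma 3.4 is a pebble game argument in the sense of Immerman (1982). What we add is an algebra in which an infinite derivation conserves that parity, and the use of this algebra to validate coinduction on all narrow formulae. Hiding a hard instance behind a computation, as in Section 4, is a familiar device; Buss and Pudlák (2026) prove a result of similar form for Herbrand game trees. Section 5 rests on the theorem of Parys.

Two questions remain open. We do not know whether Theorem 5.1 holds with one fixed program. It would also be useful to identify natural classes of programs, for instance those arising from type class resolution, on which cut width is bounded.
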